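# Tight Size Bounds for Approximate Serial Decision Diagrams at Bounded Induced Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

A 0–1 problem with $n$ variables and induced width $w$ has an exact nonserial decision diagram (DD) of size $O(2^wn)$, while an exact serial DD can require size $n^{\Theta(w)}$. Optimization methods normally avoid large DDs by relaxing or restricting them. This paper shows that, in the worst case, doing so saves only a constant factor in the exponent. For an absolute constant $\gamma>0$ and every $w$ with $1/\gamma\le w\le n^\gamma$, it constructs a maximization problem on which every relaxed or restricted serial DD of size at most $n^{\gamma w}$ errs by a factor above $n^{1/100}$ for some 0–1 objective. This holds for every variable ordering and includes constant induced width. The paper also considers DDs compiled with $t$ bits of information about the objective, and decompositions into $2^t$ subproblems. When $w$ lies between a large multiple of $\log\log n$ and a small power of $n$, serial DDs of size $n^{\Omega(w/\log(w\log n))}$ can still overestimate the optimum by a factor $n^{-\varepsilon}\sqrt{n/t}$. A nearly matching upper bound is given.

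**Keywords:** nonserial decision diagrams, relaxed decision diagrams, induced width, lower bounds, branch and bound

## 1 Introduction

Decision diagrams owe much of their success in optimization to the fact that they need not be exact. A relaxed DD represents a superset of the feasible set and supplies a bound. A restricted DD represents a subset and supplies feasible solutions [2, 4, 5]. Either can be held to any desired width.

Nonserial DDs offer a different way to control size. They were proposed in [10] and developed in [1], and they are closely related to AND/OR decision diagrams [14]. The experiments in [1] find them far smaller than serial DDs when the induced width $w$ is small. For exact DDs, the worst-case difference is known. Nonserial DDs have size $O(2^wn)$. Serial DDs have size $n^{O(w)}$ [8], and Razgon [19, 20] showed that $n^{\Omega(w)}$ can be necessary.

It is suggested in [1] that nonserial DDs may also give better bounds, and that they might become the default. Exact lower bounds do not settle this, because the practical competitor of a nonserial DD is an approximate serial DD. Indeed, for set packing, a serial DD of width 1 already comes within a factor $w+1$ of the optimum, since the primal graph is $(w+1)$-colorable. The question is whether approximation can substitute for nonserial structure in general.

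We show that it cannot. All results concern maximization with nonnegative linear objectives, and they are as follows.

- An explicit problem of induced width at most $w$ on which any relaxed or restricted serial DD needs $n^{\Omega(w)}$ nodes to come within a factor $n^{1/100}$ for all objectives. Here $w$ is anything from a large constant to a small power of $n$. The size bound is optimal up to the constant in the exponent (Sections 3–5).
- A cover of any feasible set by $2^t$ small serial DDs whose bounds are within a factor $O(\sqrt{(w+1)n/t})$ of the optimum (Section 6).
- A nearly matching lower bound of $n^{-\varepsilon}\sqrt{n/t}$, for $w$ between a large multiple of $\log\log n$ and a small power of $n$. It allows DDs of size $n^{\Omega(w/\log(w\log n))}$ to be selected from $2^t$ candidates after the objective is known (Sections 6 and 7).

The closest earlier results are Razgon's bounds and the separation of monotone arithmetic circuits from branching programs by Hrubeš and Yehudayoff [11]. These concern exact computation. De Colnet and Mengel [6] treat approximate compilation, with error measured by counting assignments. Jukna and Seiwert [13] prove approximation lower bounds for $(\max,+)$ circuits. Their hard problems are hard for nonserial DDs as well, and so do not separate the two kinds of DD. Borrowed techniques are credited where they are used.

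## 2 Basic Definitions

A small example shows how a relaxed DD loses accuracy. Suppose the feasible solutions are $1010$ and $0101$, and their paths are merged after the second variable. The DD then represents $1001$, obtained by splicing the beginning of one path to the end of the other. For the objective $x_1+x_4$, it gives a bound of 2 when the optimal value is 1. A polynomial error requires polynomially many splices that reinforce one another.

In general, a *problem* has $n$ binary variables and constraints that define a nonempty feasible set $F$. For an objective $c\ge0$ we write $\mathrm{opt}(c)=\max_{x\in F}c^\top x$. The *primal graph* joins variables that share a constraint. Given an ordering, the *induced graph* is formed by processing the variables in reverse and joining the earlier neighbors of each. The *induced width* is the largest number of earlier neighbors in this graph. Logarithms are to base 2.

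A problem with connected primal graph and induced width $w$ has an exact nonserial DD, in the sense of [1], with at most $2^wn$ nonterminal nodes (compare [14]). The layer of $x_i$ has a node for each assignment to the earlier neighbors of $x_i$ that extends to a feasible solution. Arcs leave the node for each value of $x_i$ that preserves extendability.

We use a broad definition of serial DDs, which strengthens the lower bounds. A *serial DD* is an acyclic graph with a root and a terminal. Each arc assigns a value to a variable, each node lies on a root–terminal path, and each such path assigns every variable exactly once. Different paths may use different orderings, and a node may have several outgoing arcs with the same label. The *size* is the number of nodes.

Let $D(c)$ be the maximum of $c^\top x$ over the solutions represented by $D$. The DD is *relaxed* if these solutions include $F$, and *restricted* if they lie in $F$. Its *gap* is the least $\alpha$ such that, for all $c\ge0$,
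$$D(c)\le\alpha\,\mathrm{opt}(c)\quad\text{(relaxed)},\qquad \mathrm{opt}(c)\le\alpha\,D(c)\quad\text{(restricted)}.$$

The gap is the relevant measure when one DD serves many objectives, as in flow formulations, cut generation and postoptimality analysis. Some limit on tailoring to the objective is also necessary. For a single $c\in\{0,1\}^n$, the constraint $c^\top x\le\mathrm{opt}(c)$ has a DD of width at most $n+1$ that gives the exact value. Section 6 examines the intermediate cases.

## 3 A Problem with Fading Memory

The problem is built on a tree in which nodes choose $b$-bit *secrets*. If secrets were passed unchanged to the leaves, the induced width would grow with the height. Instead they are hashed repeatedly on the way down, so that $O(b)$ bits are in transit at any node and yet every secret influences the leaves. The cascade resembles the tree hashing of Wegman and Carter [22], with keys taken from the path itself.

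Fix $A=2^{1000}$ and a power of two $b\ge2^{17}$. Let $\tau$ be the least power of two with $\tau\ge\log b$. Let $H$ be a positive multiple of $10\tau$, and put
$$h=0.8H,\qquad L=A^H.$$
A *position* is a leaf $\ell=a_0a_1\cdots a_{H-1}$ of the complete $A$-ary tree of height $H$. Its ancestor at *level* $j$ is $u_j=a_0\cdots a_{j-1}$. An *assignment* $s$ gives a secret $s_u\in\{0,1\}^b$ to every node $u$ at levels $0,\dots,h-1$.

A *dyadic interval* is a set of integers $I=[p,p+\lambda)$, where $\lambda$ is a power of two that divides $p$. Its *key interval* is $I^*=[p+2\lambda,p+3\lambda)$, which is also dyadic. Given $s$ and $\ell$, we define an input and a digest for each dyadic $I\subseteq[0,h)$ of length $\lambda\le\tau$.

- The *input* is $s_{u_j}$ if $I=\{j\}$. Otherwise it is the concatenation of the digests of the two halves of $I$.
- The *digest* has $\delta_\lambda=\max\{1000\lambda,\ b2^{-\lambda}\}$ bits. To obtain it, pad the input and read it as $2^\lambda$ coefficients of a polynomial over the field with $2^{\delta_\lambda}$ elements. Evaluate this polynomial at the point encoded by the digits $(a_j)_{j\in I^*}$.

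The input fits because $b\le2\delta_1$ and $2\delta_{\lambda/2}\le2^\lambda\delta_\lambda$ for $\lambda\ge2$. For example, the secrets at levels 0 and 1 are hashed with keys $a_2$ and $a_3$. The two results are then hashed together with key $a_4a_5$.

Two properties follow from the definition.

- **(H1)** The input of $I$ depends only on the secrets at levels in $I$ and the digits preceding $I^*$.
- **(H2)** Two distinct inputs of $I$ have the same digest for at most $2^{|I|}$ values of the digits in $I^*$.

The *label* of $\ell$ under $s$ lists the digests of the intervals of length $\tau$. An *item* is a pair consisting of a position and a possible label. The *codeword* $C(s)$ consists of the $L$ items that pair each position with its label under $s$.

**Lemma 1** *There is a problem with at most $20bL^2$ variables and induced width at most $20b$, containing one variable for each item, such that the sets of items given value 1 by feasible solutions are exactly the codewords.*

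*Proof* Form a larger tree whose nodes at depth $j$ consist of digits $a_0\cdots a_{j-1}$ and a guessed digest for each interval of length $\tau$ whose key interval lies in $[0,j)$. Since $\delta_\tau=1000\tau$, there are at most $A^{2j}$ such nodes. The leaves are the items.

Give each node an activity variable and a register. The register at depth $j$ holds the secrets of levels $j-2,j-1,j$, where these exist. It also holds the digests of the intervals $[p,p+\lambda)$ with $\lambda<\tau$ and $p+3\lambda\le j<p+6\lambda$. There are at most three of each length, and $\sum_\lambda\delta_\lambda\le b+2000\tau\le2b$. A register therefore has at most $9b$ bits.

The input of $[p,p+\lambda)$ is in the register at depth $p+3\lambda-1$. Thus one constraint on a parent and child can require all of the following:

- The child's register is copied or computed correctly from the parent's, with its new secret unconstrained.
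- The child is active exactly when the parent is active and the child's new guess, if any, is correct.

The root is required to be active.

In a feasible solution, exactly one node is active for each digit string. The secrets of these nodes form an assignment $s$, and the active leaves form $C(s)$. Every $s$ arises in this way. There are at most $2L^2$ nodes with at most $9b+1$ variables each. Listing the variables node by node, with parents first, creates no induced edges and gives induced width at most $18b+1$. ∎

## 4 Splicing Paths

Put $K=2^{100}$ and $N=\lceil L^{0.975}\rceil$. Throughout this section, $D$ is a serial DD for the problem of Lemma 1 that satisfies
$$D\text{ has size at most }2^{bH/40},\text{ and for every }s\text{ some path sets at least }N\text{ items of }C(s)\text{ to }1. \tag{1}$$
We will splice these paths into one that has little in common with any codeword.

For each $s$, fix such a path $P(s)$ and mark $N$ arcs on it that set items of $C(s)$ to 1. If the $i$th marked arc has head $v$ and its item has position $\ell$, we call $(i,v,\ell)$ a *checkpoint* of $s$. When $s$ and $s'$ share a checkpoint, one can follow $P(s)$ to it and continue along $P(s')$.

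Let $E$ be a set of assignments. Take $s\in E$ and one of its checkpoints, whose position has ancestors $u_0,\dots,u_{h-1}$. Consider the members of $E$ that have this checkpoint and agree with $s$ outside $u_j,\dots,u_{h-1}$. Level $j$ is *free* for $s$ at the checkpoint if these members take more than $K$ values at $u_j$.

The following deletion argument is in the spirit of the thickness lemma of Raz and McKenzie [17].

**Lemma 2** *There is a nonempty set $E$ such that every $s\in E$ has at most $H/20$ nonfree levels at each of its checkpoints.*

*Proof* Begin with all assignments and delete violators one at a time. With each deletion, record the checkpoint and its set $J$ of nonfree levels, so that $|J|>H/20$.

Consider the deleted assignments that have a given record and given secrets outside $\{u_j:j\in J\}$. Those that agree at the levels of $J$ preceding some $j\in J$ take at most $K$ values at $u_j$. This is because all of them were present when the first was deleted, and $j$ was then nonfree for that first one. Hence there are at most $K^{|J|}$ such assignments.

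Each record thus accounts for at most a fraction $(K2^{-b})^{H/20}$ of all assignments. There are at most $2^{bH/40}L^22^H$ records. The total fraction deleted is at most $2^{(2006-b/40)H}<1$. ∎

Fix this set $E$. The splicing procedure takes $N$ steps, each ending at a checkpoint. As it runs, it organizes the steps into *blocks* and *pieces*.

The root has one block, containing all steps. A block at a node $u$ of level less than $h$ is divided into consecutive pieces. Each piece gives a block to each child of $u$, consisting of its steps whose positions lie below that child. Ending a piece at $u$ therefore ends all current blocks below $u$.

Suppose a step is the $r$th in its block at level $j$ and the $r'$th in its piece. Level $j$ is *due* at this step if $r'\ge r/K$, and *early* otherwise. The early steps of a piece form an initial segment of it.

**Algorithm 1** Splicing paths.

1. Choose any $s\in E$ and start at the root of $D$.
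2. For $i=1,\dots,N$:
   - Follow $P(s)$ through its $i$th marked arc. Record that arc's item as $y_i$, and set $s^i=s$.
   - If some level is both due and free, let $j$ be the smallest one, and end the current piece at $u_j$. Replace $s$ by a member of $E$ that has the same checkpoint, agrees with $s$ outside $u_j,\dots,u_{h-1}$, and has a secret at $u_j$ different from those used in the last $K$ pieces of this block.
3. Follow $P(s)$ to the terminal.

The replacement exists because $j$ is free. A secret $s_u$ can change only when a piece at $u$ or at an ancestor of $u$ ends. It is therefore constant on each piece at $u$, and we call it the secret of that piece. The algorithm traces a root–terminal path, so the items $y_1,\dots,y_N$ are distinct.

The *age* of a step at level $j$ is the number of pieces that follow its own piece in its block.

**Lemma 3** *Every block at a level less than $h$ has the following properties.*

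*(a) The average age of its steps is at most $K$.*

*(b) Among its first $r$ steps, at most $2r/K$ are early and lie in pieces with any one given secret.*

*Proof* Let the pieces end at ranks $e_1<\dots<e_g$, and put $e_0=0$. Every piece but the last ends when its level is due. Hence
$$e_{k-1}\le(1-1/K)e_k\qquad(k<g). \tag{2}$$
For $p\ge1$, the fraction of steps with age at least $p$ is therefore at most $(1-1/K)^{p-1}$. Summing over $p$ gives (a).

For (b), piece $k$ contributes at most $\min\{e_k,r\}/K$ early steps. Two pieces $k<k'$ with the same secret have at least $K$ pieces between them, so (2) gives $e_k\le e_{k'-1}/2$. Taken from last to first, the contributions are at most $r/K,\ r/(2K),\ r/(4K),\dots$. ∎

## 5 Size of Relaxed and Restricted DDs

A codeword can agree with an item of the spliced path in two ways. It can use the same secrets at many levels, which Lemma 3 makes rare. Or it can benefit from many hash collisions, which (H2) makes rare.

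**Lemma 4** *If $D$ satisfies (1), some path of $D$ sets to 1 all items in a nonempty set $Y$ such that $|Y\cap C(z)|<L^{-1/40}|Y|$ for every assignment $z$.*

*Proof* We use the path traced by Algorithm 1. By Lemma 3(a), at least $3N/4$ steps have ages that sum to at most $4Kh$ over the $h$ levels. Call these steps *typical*. The number of age sequences with such a sum is
$$\binom{4Kh+h}{h}\le(12K)^h.$$
The piece containing a step at level $j$ is determined by its digits $a_0,\dots,a_{j-1}$ and its ages at levels $0,\dots,j$. Hence the typical steps lie in at most
$$(12KA)^h\le L^{0.884}\le N/4$$
blocks at level $h$. Discard the last step of each of these blocks. Let $Y$ consist of the items of the remaining typical steps, so that $|Y|\ge N/2$.

No replacement occurs at a remaining step, since a replacement would end its block at level $h$. All its free levels are therefore early. By Lemma 2, it has at least $0.75H$ early levels.

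Fix $z$. Level $j<h$ is *matched* at step $i$ if $s^i$ and $z$ have the same secret at the level-$j$ ancestor of the step's position. A remaining step has at least $0.3H$ levels that are early and matched, or else at least $0.45H$ unmatched levels. We count the two cases separately.

*Many early matched levels.* Fix $J\subseteq[0,h)$. We claim that in any initial segment $Q$ of a block at level $j$, at most
$$(2/K)^{|J\cap[j,h)|}\,|Q|$$
steps are early and matched at all levels of $J\cap[j,h)$.

The proof is by downward induction on $j$, and the case $j=h$ is trivial. If $j\notin J$, divide $Q$ into initial segments of blocks at level $j+1$. If $j\in J$, first retain only the early steps of matched pieces. By Lemma 3(b), there are at most $2|Q|/K$ of these. They form initial segments of pieces, and so they also divide into initial segments of blocks at level $j+1$. In either case the induction hypothesis proves the claim.

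Apply the claim at the root and sum over all $J$ with $|J|\ge0.3H$. The first case accounts for at most
$$2^H(2/K)^{0.3H}N\le L^{-0.028}N \tag{3}$$
steps.

*Many unmatched levels.* Suppose $y_i\in C(z)$. Since also $y_i\in C(s^i)$, the two assignments give equal digests to every interval of length $\tau$ at this position. For each unmatched level $j$, take the smallest dyadic interval $I$ containing $j$ whose two digests agree. Its two inputs are distinct.

The key intervals of these intervals $I$ are dyadic, so the maximal ones among them are disjoint. If $I^*$ lies in a maximal interval $[p,p+\lambda)$, then $I\subseteq[p-2\lambda,p+\lambda)$. The maximal intervals therefore have total length at least $0.45H/3=0.15H$.

Now fix the age sequence and the family of maximal intervals. There are at most $3^H$ such families, since each index starts an interval, continues one, or lies in none. Choose the digits of the position from left to right. On reaching one of the fixed intervals $I^*$, the digits already chosen and the ages determine the step's pieces at all levels in $I$, and hence their secrets. By (H1), both inputs of $I$ are determined. They are distinct for every step being counted, so (H2) leaves at most $2^{|I|}$ choices for the digits in $I^*$.

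A position determines its item in $C(z)$, and the $y_i$ are distinct. The second case therefore contributes at most
$$(12K)^h\,3^H\,2^H A^{0.85H}\le72^HL^{0.93}\le L^{-0.038}N \tag{4}$$
items to $Y\cap C(z)$.

Adding (3) and (4) gives $|Y\cap C(z)|\le4L^{-0.028}|Y|<L^{-1/40}|Y|$. ∎

**Theorem 1** *There is an absolute constant $\gamma>0$ with the following property. For all integers $w\ge1/\gamma$ and $n\ge w^{1/\gamma}$, there is a problem with at most $n$ variables and induced width at most $w$ such that*

*(a) it has an exact nonserial DD with at most $2^wn$ nonterminal nodes;*

*(b) every relaxed or restricted serial DD of size at most $n^{\gamma w}$ has gap greater than $n^{1/100}$, as witnessed by a 0–1 objective.*

*Proof* Take $\gamma=10^{-7}$. Let $b$ be the largest power of two not exceeding $w/20$, so that $b>w/40>2^{17}$. Let $H$ be the largest multiple of $10\tau$ with $20bA^{2H}\le n$. Since $\tau\le2\log b$,
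$$L^2>\frac{n}{20bA^{20\tau}}\ge\frac{n}{w^{40001}}\ge n^{0.8}.$$
It follows that $H>0$, that $L^{1/40}\ge n^{1/100}$, and that $2^{bH/40}=L^{b/40000}\ge n^{\gamma w}$. We use the problem of Lemma 1, for which (a) follows from Section 2.

A relaxed DD of the stated size satisfies (1), because it represents every feasible solution. Let $c$ be the indicator vector of the set $Y$ in Lemma 4. Then $D(c)=|Y|>L^{1/40}\mathrm{opt}(c)$.

Now let $D$ be a restricted DD of the stated size. Suppose that $\mathrm{opt}(c)\le L^{1/40}D(c)$ whenever $c$ is the indicator vector of a codeword. Such objectives have optimal value $L$, so $D$ again satisfies (1). The path in Lemma 4 is now feasible, which means that $Y$ lies in a codeword. This contradicts the lemma. ∎

Since exact serial DDs of size $n^{O(w)}$ always exist, the worst-case size in this range of $w$ is $n^{\Theta(w)}$ for every target gap from 1 to $n^{1/100}$. For fixed $w$, the nonserial DD has linear size. For $w=\lfloor\log n\rfloor$, it has quadratic size, while serial approximation requires size $n^{\Theta(\log n)}$.

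## 6 Compilation for a Given Objective

A solver may inspect the objective before compiling, and it may divide the problem into subproblems. We model both by a *library* of serial DDs. After seeing $c$, the solver selects members of the library that *cover* $F$, meaning that each feasible solution is represented by at least one of them. Its bound is the largest of their values $D(c)$.

For example, consider a search tree that branches on variables to depth at most $p$, using any rule that depends on $c$. Suppose the relaxed DD at a search node is determined by the branching decisions and $p'$ further bits of information about $c$. The DDs at the leaves then form a cover drawn from a library of at most $(2n+1)^p2^{p'}$ members.

We first show what a library can always achieve. The single-DD case uses a covering argument known for independent set formulations [3, 7].

**Theorem 2** *Every problem with $n$ variables has a relaxed serial DD of width at most $\sqrt n+1$ and gap at most $2\sqrt n$. If the induced width is $w$ and $1\le t\le n$, then $F$ is covered by at most $2^t$ serial DDs of that width, each satisfying $D(c)\le3\sqrt{(w+1)n/t}\;\mathrm{opt}(c)$ for all $c\ge0$.*

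*Proof* Fix to zero the variables that vanish throughout $F$. Begin with $U=\emptyset$. While some feasible solution has more than $\sqrt n$ ones outside $U$, add its support to $U$. This takes at most $\sqrt n$ rounds. The constraint that at most $\sqrt n$ ones lie outside $U$ is then valid, and a counter gives a DD for it. The variables inside $U$ contribute at most $\sqrt n\,\mathrm{opt}(c)$ to its bound, as do those outside.

This also proves the second statement when $t<w+1$. Otherwise put $k=\lfloor t/(w+1)\rfloor$. Root a tree decomposition of width at most $w$. Repeatedly take a lowest bag whose subtree contains more than $n/k$ remaining variables, add the bag to a set $Z$, and remove the variables of the subtree. Then $|Z|\le k(w+1)\le t$, and each component of the primal graph without $Z$ has at most $n/k$ variables.

For each feasible assignment to $Z$, the remaining feasible set is a product over these components. Concatenating their relaxed DDs gives a bound of at most $2\sqrt{n/k}\,\mathrm{opt}(c)$. ∎

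This construction ignores the objective. Yet it is nearly the best possible, even among libraries of much larger DDs.

**Theorem 3** *For every $\varepsilon\in(0,\frac12)$ there are $\gamma>0$ and $n_0$ with the following property. Suppose the integers $n,w,t$ satisfy*
$$n\ge n_0,\qquad\gamma^{-1}\log\log n\le w\le n^\gamma,\qquad1\le t\le n^{1-2\varepsilon}.$$
*Then there is a problem with at most $n$ variables and induced width at most $w$, together with a distribution of 0–1 objectives $c$, for which the following holds. Take any library of at most $2^t$ serial DDs, each of size at most*
$$S=n^{\gamma w/\log(w\log n)}.$$
*With probability at least $1-2^{-t}$, every cover of $F$ drawn from the library has a member with $D(c)>n^{-\varepsilon}\sqrt{n/t}\;\mathrm{opt}(c)$.*

For instance, take $w=\lceil(\log\log n)^2\rceil$. The exact nonserial DD then has size $n^{1+o(1)}$. Yet in the search model above, serial DDs of any fixed polynomial size leave a polynomial gap even when $p=p'=\lfloor n^{0.99}\rfloor$.

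## 7 Bounds for Random Objectives

The objective in Theorem 1 depends on the DD. To prove Theorem 3 we need one objective that defeats a whole library, and this calls for a different problem. We compose the polynomial designs used in [13, 16] along a tree. The notation of Sections 3–5 is no longer in force.

Let $g=\lceil13/\varepsilon\rceil$, and let $R$ be the least power of two with $R\ge(w\log n)^4$. Put $q=R^g$ and $d=\lfloor(w-1)/\log q\rfloor$. Let $H$ be the largest multiple of $g$ with $tR^{(2g+14)H}\le n$. Finally, put
$$\Lambda=R^H,\qquad m=t\Lambda^{13},\qquad k=dH/g,\qquad\kappa=k+H.$$
For sufficiently small $\gamma$ and large $n$, we have
$$\Lambda^{g-6}\ge n^{-\varepsilon}\sqrt{n/t},\qquad R^k\ge4S(n+1),\qquad R\ge32\kappa^2\ln n. \tag{5}$$

To see this, note that $q\le n^{5g\gamma}$, and that $\Lambda>(n/t)^{1/(2g+14)}/q$ by the choice of $H$. These give the first inequality and also $\Lambda\ge n^{\varepsilon/(2g)}$, so that $H>0$. Next, $d\ge w/(10g\log(w\log n))$, which can be made larger than any constant by the choice of $\gamma$ and $n_0$. The second inequality follows because $R^k\ge n^{\varepsilon d/(2g^2)}$ and $S\le n^{10g\gamma d}$. The third follows from $\kappa\le w\log n$.

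**The problem.** Take $m$ trees of height $H$. Each internal node $u$ has children $u[a,b]$ for $(a,b)\in\mathbb F_q^2$, and we call $a$ the *digit* of the child. Each node has a variable $y_u$, with the roots sharing one variable fixed to 1. Each internal node also has $d\log q$ variables that encode a polynomial $f_u$ over $\mathbb F_q$ of degree less than $d$. The constraints are
$$y_{u[a,b]}=1\iff y_u=1\text{ and }f_u(a)=b.$$
Feasible solutions correspond bijectively to choices of the polynomials. There are at most $4mq^{2H}\le n$ variables. Listing parents first gives induced width $d\log q+1\le w$.

**The objective.** Let $\omega$ contain each nonroot node independently with probability $\rho=R^2/q$. A tree is *sparse* if, for each of its internal nodes $u$ and each polynomial $f$ of degree less than $d$, fewer than $6R^2$ of the nodes $u[a,f(a)]$ lie in $\omega$. Each such count is binomial with mean $R^2$. All trees are therefore sparse with probability at least $1-n2^w2^{-6R^2}\ge1-1/n$.

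The *branch* of a leaf consists of the leaf and its nonroot ancestors. Give a leaf variable coefficient 1 if its tree is sparse and its branch lies in $\omega$. All other coefficients are 0. Then
$$\mathrm{opt}(c)\le m(6R^2)^H\le m\Lambda^3. \tag{6}$$
The $q$ constant polynomials cover all children of a node. Hence each tree has at most $(6R^2q)^H\le\Lambda^{g+3}$ nonzero coefficients.

The next proof uses density restoration as in [9], and a closure operation in the style of Razborov [18] and Rossman [21]. It also uses Janson's inequality [12, Theorem 2.14]. For a set family $\mathcal G$, let $\mu=\sum_G\rho^{|G|}$. Let $\Delta=\sum\rho^{|G\cup G'|}$, summed over ordered intersecting pairs, including $G=G'$. Then $\omega$ contains no member of $\mathcal G$ with probability at most $e^{-\mu^2/(2\Delta)}$.

**Lemma 5** *Put $B=2m\Lambda^{g-3}$. If a serial DD $D$ of size at most $S$ represents at least a fraction $2^{-t}$ of $F$, then $\Pr[D(c)\ge B]\ge\frac12$.*

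*Proof* Call a set $T$ of nonroot nodes *admissible* if it contains at most $d$ children of each node.

*Choosing a random solution.* Let $E$ be the event that a uniformly random feasible solution is represented by $D$. Choose a set $I$ of trees and values $\phi$ for their polynomials so as to maximize $2^{-|I|}\Pr[E\mid\phi]$. Comparison with $I=\emptyset$ gives $|I|\le t\le m/2$.

Draw a solution $x$ conditional on $E$ and $\phi$. Let $X$ consist of all nodes $u[a,f_u(a)]$ in the trees outside $I$. For admissible $T$,
$$\Pr[T\subseteq X]\le(2/q)^{|T|}. \tag{7}$$
Without conditioning on $E$, this probability is at most $q^{-|T|}$, since any $d$ values of a random polynomial are independent. Fixing the trees that meet $T$ raises the probability of $E$ by a factor of at most $2^{|T|}$, by maximality. Bayes' rule gives (7).

*Deriving claims about $\omega$.* A *claim* is a triple $(v,\beta,T)$, where $v$ is a node of $D$, $\beta\in\{0,\dots,B\}$, and $T$ is admissible with $|T|\le\kappa$. It is *true* for $\omega$ if $T\not\subseteq\omega$, or if some path from the root to $v$ sets to 1 at least $\beta$ leaves whose branches lie in $\omega$. With $\eta=e^{-R/(8\kappa)}$, we derive claims by three rules.

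1. Derive $(\text{root},0,\emptyset)$.
2. From $(v,\beta,T)$ and an arc from $v$ to $v'$, derive $(v',\beta,T)$. If the arc sets a leaf $\ell$ to 1, also derive $(v',\beta+1,T\cup\mathrm{branch}(\ell))$, provided this is a claim.
3. Derive $(v,\beta,T)$ if, with probability at least $1-\eta$, the set $\omega\cup T$ contains some $T'$ for which $(v,\beta,T')$ has already been derived.

Apply the rules until no new claim arises. Each use of rule 3 has an exceptional event of probability at most $\eta$. Outside these events, all derived claims are true, by induction. By (5), there are at most $S(n+1)^{\kappa+1}\le n^{3\kappa}$ claims, and $\eta\le n^{-4\kappa}$. All derived claims are therefore true with probability at least $1-1/n$. Since all trees are also sparse with probability at least $1-1/n$, it suffices to derive $(\text{terminal},B,\emptyset)$.

*Counting minimal sets.* Call $T$ *minimal* for $(v,\beta)$ if $(v,\beta,T)$ is derived and no proper subset of $T$ has this property. Put $r=q/(2R)$. We show that each $(v,\beta)$ has fewer than $r^j$ minimal sets of size $j\ge1$.

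Suppose otherwise. Choose an inclusion-maximal set $Z$ with $|Z|<j$ that lies in at least $r^{j-|Z|}$ of them. Removing $Z$ from the sets that contain it gives a family $\mathcal G$. By maximality, any set of size $i\ge1$ lies in at most $|\mathcal G|r^{-i}$ members of $\mathcal G$. Since $r\rho=R/2$,
$$\frac{\Delta}{\mu^2}\le\sum_{i\ge1}\binom{j-|Z|}{i}(r\rho)^{-i}\le\Big(1+\frac2R\Big)^{\kappa}-1\le\frac{4\kappa}{R}.$$
Janson's inequality and rule 3 now derive $(v,\beta,Z)$, contrary to minimality.

By (7), $X$ contains a minimal set of size $j$ for a given $(v,\beta)$ with probability at most $R^{-j}$. Both $S(n+1)R^{-k}$ and $2/R$ are at most $\frac14$. We can therefore fix $x$ so that

- (i) every minimal set contained in $X$ has size at most $k$;
- (ii) $X$ contains no nonempty minimal set for $(\text{terminal},B)$.

*Following the path of $x$.* A path representing $x$ has at least $mq^H/2=m\Lambda^g/2$ arcs that set leaves outside $I$ to 1. Number them in path order, with heads $v_i$ and leaves $\ell_i$. The branches of these leaves lie in $X$.

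Say that $T\subseteq X$ *fits* a leaf $\ell$ if, for each node, $T$ contains at most $d-1$ children whose digit differs from the digit of $\ell$'s branch at that depth. Such a set is admissible, because $X$ contains at most one child per digit.

Let $\beta_i$ be the largest $\beta$ for which $(v_i,\beta,T)$ is derived with some $T\subseteq X$ that fits $\ell_i$. This exists because $(v_i,0,\emptyset)$ is derived. Subsets of a fitting set also fit, so we may choose a witness $T_i$ that is minimal. By (i), $|T_i|\le k$.

Let $J_i$ be the set of depths at which $T_i$ contains $d$ siblings, so that $|J_i|\le k/d$. The *type* of $i$ consists of $J_i$ and the digits of $\ell_i$'s branch at those depths. There are at most $2^Hq^{k/d}\le\Lambda^2$ types. Some type therefore occurs at least $m\Lambda^{g-2}/2\ge B+1$ times.

If $i<i'$ have the same type, then $T_i$ fits $\ell_{i'}$. At depths in $J_i$ the two leaves have the same digit, and at other depths $T_i$ has at most $d-1$ siblings. Adding the branch of $\ell_{i'}$ preserves the fit and gives a set of size at most $\kappa$. Rule 2 now yields
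$$\beta_{i'}\ge\min\{B,\beta_i+1\}.$$
Hence some $\beta_i$ equals $B$, and $(\text{terminal},B,T_i)$ is derived. A minimal subset of $T_i$ for this pair is empty by (ii), as required. ∎

*Proof of Theorem 3* Let $D$ be as in Lemma 5. The value $D(c)$ is a function of $m$ independent trees, and changing one tree changes it by at most $\Lambda^{g+3}$. By McDiarmid's inequality [15], a deviation of $\xi$ from the mean in a given direction has probability at most $\exp(-2\xi^2/(m\Lambda^{2g+6}))$. Applying this to the two thresholds $B/2$ and $B$ gives
$$\Pr[D(c)\le B/2]\cdot\Pr[D(c)\ge B]\le\exp\Big(-\frac{(B/2)^2}{m\Lambda^{2g+6}}\Big)=e^{-t\Lambda}.$$
Lemma 5 then implies $\Pr[D(c)\le B/2]\le2e^{-t\Lambda}\le4^{-t}$.

With probability at least $1-2^{-t}$, therefore, every library member that represents at least a fraction $2^{-t}$ of $F$ has $D(c)>m\Lambda^{g-3}$. Every cover includes such a member. The theorem follows from (5) and (6). ∎

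## 8 Conclusions

The worst-case advantage of nonserial DDs survives approximation. Once the induced width exceeds a constant, a serial DD that may err by a factor $n^{1/100}$ can still require size $n^{\Theta(w)}$, as an exact one does. At slightly larger widths, neither extensive branching nor extensive information about the objective removes a polynomial gap. These results support the proposal in [1] to use nonserial DDs by default.

The results are asymptotic, and their constants are far too large to predict behavior on instances of the size tested in [1]. They also do not constrain a compiler with unrestricted knowledge of the objective. Two questions remain open. One is the largest exponent that can replace $1/100$ in Theorem 1, which by Theorem 2 is at most $1/2$. The other is whether Theorem 3 extends to constant induced width.
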